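# Evaluating Factorized Information Criterion: Uniformly Accurate Marginal Likelihood for Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized factorized information criterion (gFIC) of Hayashi, Maeda and Fujimaki is meant to approximate the marginal log-likelihood of a latent variable model with an asymptotically bounded error. This paper turns that guarantee into an explicit finite-sample one for Bayesian principal component analysis (BPCA). First, under a conjugate prior, we derive a criterion that is computed from the sample eigenvalues by one $K$-dimensional convex minimization, where $K$ is the latent dimension. Second, we prove that its error is at most $2(K+1)^2$ for every data matrix. The bound does not depend on the sample size, the data dimension, the signal strengths or the eigenvalue gaps. Third, for fixed data dimension and general priors, we obtain an expansion that is uniform across the singularities. It contains the recently determined learning coefficients of BPCA as special cases.

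## 1 Introduction

Bayesian selection of the latent dimension $K$ of a latent variable model (LVM) rests on the marginal log-likelihood $\log p(X\mid K)$ of $N$ observations $X$. When $K$ is too large, the model is singular and BIC (Schwarz, 1978) can be wrong by a multiple of $\log N$. WBIC (Watanabe, 2013) reduces the error to $O_p(\sqrt{\log N})$. The singular BIC (sBIC; Drton and Plummer, 2017) reduces it to $O_p(1)$ when the learning coefficients are known.

Hayashi et al. (2015) worked with the latent variables $Z$ and defined

$$
\mathrm{gFIC}(K)=\mathbb E_{q^*}\Big[\log p(X,Z\mid\hat\Pi,K)-\tfrac12\log|F|-\tfrac{D_\Pi}{2}\log N\Big]+H(q^*).
$$

Here $q^*$ is the marginal posterior of $Z$, $H$ is entropy, and $\hat\Pi\in\mathbb R^{D_\Pi}$ maximizes the joint likelihood. The matrix $F$ is the normalized negative Hessian in the component-wise parameters. Their main theorem reads

$$
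\log p(X\mid K)=\mathrm{gFIC}(K')+O(1),\tag{1}
$$

where $K'$ counts the non-degenerate latent dimensions. BPCA is their continuous example and the subject of their experiments.

The constant in (1) is unspecified, and the right-hand side requires the intractable $q^*$. Moreover, (1) fails if $K'$ is interpreted as the true dimension (Section 5). The strongest result we know for BPCA is due to Drton, McCormack and Windisch (2026). They determine all learning coefficients, which gives an $O_p(1)$ error when the data dimension $D$ and the true distribution are fixed. Their expansion does not cover growing $D$ or signals that shrink with $N$.

This paper introduces a computable criterion, the *uniform FIC* (uFIC), and proves that

$$
|\log p(X\mid K)-\mathrm{uFIC}(K)|\le 2(K+1)^2\qquad\text{for every }X\in\mathbb R^{N\times D}.
$$

The model has $DK+1$ parameters, yet the error stays bounded however $D$ grows. The proof rests on a log-concavity property that appears after the integral over $Z$ is rearranged.

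## 2 LVMs and Priors

### 2.1 General LVMs

We begin with what log-concavity gives in general. Replacing the inverse Hessian in gFIC by a covariance matrix removes the need to treat degenerate $Z$ separately.

**Proposition 1.** *Let the prior be supported on a convex body $\mathcal P\subset\mathbb R^{D_\Pi}$, with $|\log p(\Pi)|\le B$ there. Suppose that $\log p(X,Z\mid\Pi)$ is finite and concave in $\Pi$ for each $Z$, and that $H(q^*)$ is finite. Let $\Sigma_Z$ be the covariance of the density on $\mathcal P$ proportional to $p(X,Z\mid\Pi)$. Then, with a universal constant $C$,*

$$
\Big|\log p(X\mid K)-\mathbb E_{q^*}\big[\sup_\Pi\log p(X,Z\mid\Pi)+\tfrac12\log|\Sigma_Z|\big]-H(q^*)\Big|\le B+CD_\Pi .
$$

This finite-sample form of (1) is a direct consequence of the slicing theorem (Klartag and Lehec, 2025). It still involves $q^*$, and its bound grows with $D_\Pi$. Our main result removes both defects for BPCA.

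### 2.2 BPCA

The rows of $X$ and $Z$ follow $x_i\mid z_i\sim N(Wz_i,\lambda^{-1}I_D)$ and $z_i\sim N(0,I_K)$, independently over $i$. We use the conjugate prior

$$
\lambda\sim\mathrm{Gamma}(a,b),\qquad \Lambda\sim\mathrm{Wishart}_K(\nu,I),\qquad \text{rows of }W\mid\lambda,\Lambda\ \overset{\text{iid}}\sim N\big(0,(\lambda\Lambda)^{-1}\big).\tag{2}
$$

Here $\lambda$ and $\Lambda$ are independent, the shape $a$ and rate $b$ are positive, and $\nu\ge K$ is an integer. This is a full-matrix, noise-scaled version of the hierarchical prior of Bishop (1999). We assume nothing about how $X$ was actually generated.

## 3 Derivation of uFIC

Let $\Gamma_K$ be the multivariate gamma function, and set

$$
n=N+D+\nu,\qquad d=\frac{K(K+1)}2,\qquad \alpha=a+\frac{ND-K(n-K-1)}2,
$$

$$
A=(2\pi)^{-ND/2}\,2^{nK/2}\,\frac{\Gamma_K(\frac{N+\nu}2)\,\Gamma_K(\frac{D+\nu}2)}{\Gamma_K(\frac\nu2)} .
$$

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $X^\top X$, padded with zeros. The indices $k,l$ always range over $1,\dots,K$. For $\mu\in(0,\infty)^K$ define

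$$
\sigma_{jk}=\begin{cases}1/\mu_k,&0\le j\le K,\\ 1/(\mu_k+s_k-s_j),&K<j\le n,\end{cases}
\qquad m_k=\sum_{j=0}^n\sigma_{jk},\qquad v_{kl}=\sum_{j=0}^n\sigma_{jk}\sigma_{jl},
$$

$$
\Phi(\mu)=\frac12\sum_{j=1}^n\sum_k\log\sigma_{jk},\qquad
h_0(\mu)=\frac12\sum_{l\le k}\log(2\pi e\,v_{kl}),\qquad
\beta(\mu)=b+\frac12\sum_{j>K}s_j-\frac12\sum_k\mu_k .
$$

For $\alpha>0$, the function

$$
\Psi(\mu)=\Phi(\mu)-\frac12\sum_k\log\mu_k-\alpha\log\beta(\mu)
$$

is strictly convex on the simplex $\{\mu>0,\ \beta(\mu)>0\}$ and diverges at its boundary. Its unique minimizer $\hat\mu$ satisfies

$$
m_k(\hat\mu)=\bar\lambda:=\alpha/\beta(\hat\mu)\qquad\text{for all }k.\tag{3}
$$

We define

$$
\mathrm{uFIC}(K)=\log\frac{A\,b^a\,\Gamma(\alpha)}{\Gamma(a)}+\Phi(\hat\mu)-\alpha\log\beta(\hat\mu)-h_0(\hat\mu).\tag{4}
$$

Our main result is as follows. All proofs are in Appendix A.

**Theorem 1.** *Suppose $1\le K<\min(N,D)$ and $4\alpha\ge n+1$. Under prior (2), every $X\in\mathbb R^{N\times D}$ satisfies*

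$$
|\log p(X\mid K)-\mathrm{uFIC}(K)|\le2(K+1)^2 .
$$

Since $2(\alpha-a)=(N-K)(D-K)-K(\nu-1)$, the conditions hold automatically when $\nu=K$ and $\min(N,D)>2K$. They are needed only to integrate out $\lambda$, so we first treat $\lambda$ as known.

### 3.1 Known Noise Precision

Integrating out $W$ gives

$$
p(X\mid Z,\Lambda,\lambda)=\Big(\frac\lambda{2\pi}\Big)^{\frac{ND}2}\frac{|\Lambda|^{D/2}}{|\Lambda+Z^\top Z|^{D/2}}
\exp\Big(-\frac\lambda2\operatorname{tr}X^\top\big[I-Z(\Lambda+Z^\top Z)^{-1}Z^\top\big]X\Big).\tag{5}
$$

The denominator is the gFIC penalty, regularized by $\Lambda$. The remaining integral over $Z$ and $\Lambda$ can be written as a single value of a density in dimension $d$.

Let $Y\in\mathbb R^{n\times K}$ have independent entries $Y_{jk}\sim N(0,\sigma_{jk})$, $1\le j\le n$. Let $f_\mu$ be the continuous density of $M=Y^\top Y$ on the positive definite cone, with respect to $\prod_{l\le k}dM_{kl}$.

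**Lemma 1.** *For all $\lambda>0$ and $\mu\in(0,\infty)^K$,*

$$
p(X\mid\lambda,K)=A\,\lambda^{\alpha-a}\,e^{\Phi(\mu)-\lambda(\beta(\mu)-b)}\,f_\mu(\lambda I).
$$

The density $f_\mu$ need not be log-concave. It becomes so when $Y$ receives one more row, with variances $\sigma_{0k}$. We estimate the entropy of this augmented density and then bound the cost of removing the extra row. This yields the key estimate.

**Lemma 2.** *For every $\mu\in(0,\infty)^K$,*

$$
-2d\le\log f_\mu\big(\operatorname{diag}(m_1,\dots,m_K)\big)+h_0(\mu)\le3d .
$$

As $\mu_k$ increases, $m_k$ decreases from $\infty$ to $0$. We can therefore choose $\mu$ so that both lemmas concern the same point.

**Proposition 2.** *For any $N,D,K\ge1$, any $X$ and any $\lambda>0$, let $\mu$ solve $m_1=\dots=m_K=\lambda$. Then*

$$
\log p(X\mid\lambda,K)=\log A+(\alpha-a)\log\lambda-\lambda(\beta(\mu)-b)+\Phi(\mu)-h_0(\mu)+\varepsilon,\qquad -2d\le\varepsilon\le3d .
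$$

### 3.2 Unknown Noise Precision

Proposition 2 is uniform in $\lambda$, so any prior on $\lambda$ can be handled by a one-dimensional integral with the same error bounds. For the gamma prior, that integral can be avoided. Integrating Lemma 1 at $\mu=\hat\mu$ gives

$$
\log p(X\mid K)-\mathrm{uFIC}(K)=h_0(\hat\mu)+\log\mathbb E f_{\hat\mu}(u\bar\lambda I),\qquad u\sim\mathrm{Gamma}(\alpha,\alpha).\tag{6}
$$

Lemma 2 and (3) control the integrand at $u=1$. The proof of Theorem 1 controls the fluctuation of $u$.

## 4 The uFIC Algorithm

> **Algorithm 1.** *Input:* data $X$ and largest candidate $K_{\max}$.
>
> 1. Compute the eigenvalues of $X^\top X$ once.
> 2. For each $1\le K\le K_{\max}$, minimize $\Psi$ and evaluate (4).
> 3. Return the $K$ with the largest uFIC.

The Hessian of $\Psi$ is diagonal plus rank one, and all zero eigenvalues contribute identical terms. A Newton step therefore costs $O(K\min(N,D))$ operations. No pruning threshold or non-convex optimization is involved. Theorem 1 immediately gives the following guarantee.

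**Corollary 1.** *If all candidates satisfy the conditions of Theorem 1, every log Bayes factor is within $4(K_{\max}+1)^2$ of the corresponding uFIC difference. Hence, along any sequence of data sets with bounded $K_{\max}$, one tends to $+\infty$ if and only if the other does.*

This includes $D\gg N$, tied eigenvalues, and signals at the detection threshold.

## 5 Relationship with sBIC and gFIC

For fixed $D$, uFIC reduces to a penalized likelihood, and the choice of prior no longer matters. Put

$$
\ell_j=\frac{s_j}N,\qquad \bar\ell=\frac1{D-K}\sum_{j=K+1}^D\ell_j,\qquad g_k=\ell_k-\bar\ell+N^{-1/2},\qquad \delta_K=DK-\frac{K(K-1)}2+1 .
$$

The maximized log-likelihood (Tipping and Bishop, 1999) is

$$
\hat L_K=-\frac N2\Big[\sum_k\log\ell_k+(D-K)\log\bar\ell+D\log(2\pi e)\Big].
$$

**Corollary 2.** *Fix $1\le K<D$ and $c>1$. Let the prior of $(W,\lambda)$ be any continuous positive probability density, or its normalized restriction to a sufficiently large compact set. As $N\to\infty$, uniformly over all $X$ with $1/c\le\ell_D\le\ell_1\le c$,*

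$$
\log p(X\mid K)=\hat L_K-\frac{\delta_K}2\log N-\frac12\sum_k\Big[\log g_k+\sum_{j=K+1}^D\log\Big(\ell_k-\ell_j+\frac1{Ng_k}\Big)\Big]+O(1).\tag{7}
$$

Suppose the data come from a fixed BPCA distribution with exactly $K_0\le K$ components. For each $k>K_0$, all $D-K+1$ logarithms in the bracket equal $-\frac12\log N+O_p(1)$. For $k\le K_0$ they are $O_p(1)$. The coefficient of $-\log N$ is thus

$$
\frac{\delta_K}2-\frac{(K-K_0)(D-K+1)}4=\frac{DK+K_0(D-K+1)+2}4 ,
$$

which recovers Theorem 4.1 of Drton et al. (2026).

Equation (7) also describes the transitions between these values. For example, suppose $\ell_K-\ell_j\asymp N^{-\gamma}$ for all $K<j\le D$, with $0\le\gamma\le\frac12$, and the first $K-1$ components are well separated from the noise. The coefficient is then $\frac12[\delta_K-\gamma(D-K+1)]$.

We can now clarify the role of $K'$ in (1). Under the rank-based definition of degeneration in Hayashi et al. (2015), BPCA has $K'=K$, since the posterior of $Z$ has a density and so $Z$ has full rank almost surely. If $K'$ instead means $K_0$, as in their discussion and experiments, then (1) implies that $\log p(X\mid K)-\log p(X\mid K_0)$ is bounded. But $\hat L_K-\hat L_{K_0}=O_p(1)$, so for $1\le K_0<K$,

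$$
\log p(X\mid K)-\log p(X\mid K_0)=-\tfrac14(K-K_0)(D-K_0)\log N+O_p(1).
$$

This also follows from Drton et al. (2026). An accurate criterion must therefore account for redundant components instead of deleting them.

## 6 Related Work

| Criterion | Error for BPCA | Regime | Requires |
|---|---|---|---|
| BIC | order $\log N$ if $K>K_0$ | fixed $D$ and truth | eigenvalues |
| WBIC | $O_p(\sqrt{\log N})$ | fixed $D$ and truth | tempered posterior |
| gFIC | stated as $O(1)$ | fixed $D$, $N\to\infty$ | exact posterior of $Z$ |
| sBIC | $O_p(1)$ | fixed $D$ and truth | eigenvalues |
| uFIC | at most $2(K+1)^2$ | every $X$, prior (2) | eigenvalues, convex minimization |

**Marginal likelihood of PCA.** Minka (2000) applied Laplace's method, and Hoyle (2008) developed a high-dimensional asymptotic approximation. Drton et al. (2026) also prove selection consistency of sBIC for growing $D$, but their marginal likelihood expansion is for fixed $D$. We know of no earlier explicit approximation whose error is bounded in terms of $K$ alone.

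**Bingham constants and spherical integrals.** Lemma 1 passes through a matrix Bingham normalizing constant. Kume and Wood (2005) and Kume, Preston and Wood (2013) introduced the idea of writing such constants as densities of Gaussian quadratic forms and applying a saddlepoint approximation. Gaussian matrices with inverse-eigengap variances appear in the asymptotic analysis of Yun and Dudeja (2025), which assumes a spectral gap. Guionnet and Husson (2022) determine finite-rank spherical integrals to leading exponential order. Graczyk and Sawyer (2021) give two-sided estimates uniform in the spectrum for each fixed matrix size. Lemma 2 is uniform in both the spectrum and the size.

**Density bounds.** The closest scalar analogue of Lemma 2 is the dimension-free estimate of the maximal density of a weighted chi-square sum by Bobkov, Naumov and Ulyanov (2020). The comparison between entropy and maximal density that we use is from Bobkov and Madiman (2011).

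## 7 Conclusion

For BPCA with a conjugate prior, we replaced the asymptotic $O(1)$ guarantee of gFIC by a computable criterion with error at most $2(K+1)^2$ on every data set. For other priors, our expansion is uniform across singularities, but its constant depends on $D$. For general LVMs, we have only the weaker Proposition 1. Dimension-free criteria for factor analysis and mixtures are a natural next step.

## A Proofs

We write $h$ for differential entropy and use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density $f$ on $\mathbb R^d$ with mean $m$ and entropy $h$ satisfies $-h\le\log f(m)\le\log\sup f\le d-h$. The first inequality is Jensen's. The last is in Bobkov and Madiman (2011).
- **(F3)** Independent real random variables with finite entropies satisfy the entropy power inequality $e^{2h(\sum_i\xi_i)}\ge\sum_ie^{2h(\xi_i)}$.
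- **(F4)** For $Y=UM^{1/2}\in\mathbb R^{n\times K}$ with $U^\top U=I$, we have $dY=\pi^{nK/2}\Gamma_K(n/2)^{-1}|M|^{(n-K-1)/2}\,dM\,dU$, where $dU$ is the uniform probability measure. The $\mathrm{Wishart}_K(r,I)$ density is $|T|^{(r-K-1)/2}e^{-\operatorname{tr}T/2}/\omega_r$, where $\omega_r=2^{rK/2}\Gamma_K(r/2)$ (Muirhead, 1982, Chapters 2–3).

### Proof of Proposition 1

Every log-concave density $g$ on $\mathbb R^p$ with covariance $\Sigma$ satisfies

$$
(2\pi e)^{-p/2}\le|\Sigma|^{1/2}\sup g\le C_0^p
$$

for a universal $C_0$. The lower bound follows from the Gaussian maximum-entropy property. The upper bound is the standard functional form of the slicing theorem (Klartag and Lehec, 2025).

Take $g\propto p(X,Z\mid\cdot)$ on $\mathcal P$. Then $\int_{\mathcal P}p(X,Z\mid\Pi)\,d\Pi=\sup_\Pi p(X,Z\mid\Pi)/\sup g$. Hence $\log p(X,Z)$ differs from the bracket in the proposition by at most $B+CD_\Pi$. Substitute this into $\log p(X)=\mathbb E_{q^*}\log p(X,Z)+H(q^*)$. ∎

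### Proof of Lemma 1

Absorbing $|\Lambda|^{D/2}$ from (5) into the prior changes its degrees of freedom to $\nu+D$ and produces the factor $\omega_{\nu+D}/\omega_\nu$. We may then write $\Lambda=Z_0^\top Z_0$, where $Z_0$ is a standard Gaussian $(\nu+D)\times K$ matrix.

Stacking $Z$ on $Z_0$ gives a standard Gaussian $n\times K$ matrix. Its polar factor $U$ is uniform and independent of $\Lambda+Z^\top Z$, and $\mathbb E|\Lambda+Z^\top Z|^{-D/2}=\omega_{N+\nu}/\omega_n$. Also,

$$
\operatorname{tr}X^\top Z(\Lambda+Z^\top Z)^{-1}Z^\top X=\operatorname{tr}U^\top(XX^\top\oplus0)U .
$$

With $S=\operatorname{diag}(s_1,\dots,s_n)$, rotation invariance gives

$$
p(X\mid\lambda,K)=\frac A{\omega_n}\,\lambda^{ND/2}e^{-\lambda\operatorname{tr}S/2}\;\mathbb E\,e^{\lambda\operatorname{tr}(U^\top SU)/2}.\tag{8}
$$

Split $U$ into its first $K$ rows $U_1$ and the remainder $U_2$. We claim that $(U_1U_1^\top,U_2U_2^\top)$ and $(U_1^\top U_1,U_2U_2^\top)$ have the same law.

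Let $O$ be an independent uniform orthogonal $K\times K$ matrix. The maps $U_1\mapsto O^\top U_1$ and $U\mapsto UO$ both preserve the law of $U$ and fix $U_2U_2^\top$. They conjugate $U_1U_1^\top$ and $U_1^\top U_1$, respectively, by $O$. These two matrices have equal spectra, so their conjugates have the same law given $U$. This proves the claim.

Since $(U_1^\top U_1)_{kk}=1-\sum_{j>K}U_{jk}^2$, the variable $\operatorname{tr}(U^\top SU)$ has the law of

$$
\sum_ks_k-\sum_k\sum_{j>K}(s_k-s_j)U_{jk}^2=\sum_k(s_k+\mu_k)-\sum_k\sum_{j=1}^n\frac{U_{jk}^2}{\sigma_{jk}} .
$$

On the other hand, (F4) gives

$$
f_\mu(\lambda I)=\frac{\lambda^{K(n-K-1)/2}\,e^{-\Phi(\mu)}}{\omega_n}\;\mathbb E\exp\Big(-\frac\lambda2\sum_k\sum_{j=1}^n\frac{U_{jk}^2}{\sigma_{jk}}\Big).\tag{9}
$$

Substituting into (8) proves the lemma. ∎

### An Auxiliary Lemma

The next lemma will bound the cost of removing the extra row.

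**Lemma 3.** *Let $p\ge1$, $\theta_1,\dots,\theta_p\in(0,1]$ and $x\ge2+\sum_i\theta_i$. Let $(\xi,y)$ lie on the sphere $\xi^2+|y|^2=x$ in $\mathbb R^{1+p}$, with density proportional to $\exp(-\frac12\xi^2-\frac12\sum_iy_i^2/\theta_i)$. Then $\mathbb E\log\xi^2\ge\log2-\frac83$.*

*Proof.* Define

$$
J(u)=\int_{|y|^2\le u}\exp\Big(-\frac12\sum_i(\theta_i^{-1}-1)y_i^2\Big)dy .
$$

This function is smooth on $(0,\infty)$ and log-concave by (F1), so $R=J'/J$ is positive and nonincreasing. The density of $t=\xi^2$ is proportional to $t^{-1/2}J'(x-t)$.

The independent sum $\sum_i\theta_i\chi^2_{1,i}+\chi_2^2$ has density $g(u)\propto e^{-u/2}J(u)$. Differentiating its Laplace transform $(1+2z)^{-1}\prod_i(1+2\theta_iz)^{-1/2}$ shows that

$$
u\,g(u)=\sum_i\theta_i\,\mathbb Eg(u-\theta_i\eta)+2\,\mathbb Eg(u-\eta),\qquad\eta\sim\chi_2^2 .
$$

Suppose $R(u)>\frac12$. Log-concavity gives $g(u-w)\le g(u)e^{-(R(u)-1/2)w}$ for $w\ge0$, and the identity then yields $u\le\sum_i\theta_i+1/R(u)$. Consequently,

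$$
R(x-t)\le\frac1{2-t}\qquad(0<t<2).
$$

This inequality is trivially true when $R(x-t)\le\frac12$.

It follows that $J(x-t)/(2-t)$ is nondecreasing on $(0,2)$. So is $R(x-t)$, and hence so is their product $J'(x-t)/(2-t)$. By likelihood-ratio ordering, $t$ conditioned on $t<2$ stochastically dominates the law proportional to $t^{-1/2}(2-t)$ on $(0,2)$. The same then holds without conditioning.

That law is $2\cdot\mathrm{Beta}(\frac12,2)$. Its expected logarithm is $\log2+\psi(\frac12)-\psi(\frac52)=\log2-\frac83$, where $\psi$ is the digamma function. ∎

### Proof of Lemma 2

Write $M_0=\operatorname{diag}(m_k)$. Rescaling the columns of $Y$ changes $\log f_\mu(M_0)$ and $h_0$ by opposite amounts. We may therefore assume that $\sigma_{jk}=1$ for $j\le K$ and $0<\sigma_{jk}\le1$ otherwise. In particular, $v_{kl}\ge K+1$.

Let $G$ be the first $K$ rows of $Y$, let $V$ be the remaining rows, and put $T=G^\top G$. For $r\in\{K,K+1,K+2\}$, let $f_r$ be the density of $V^\top V$ plus an independent $\mathrm{Wishart}_K(r,I)$ matrix. Then $f_K=f_\mu$, and reweighting the law of $T$ gives

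$$
f_r(M)=\frac{\omega_K}{\omega_r}\,f_K(M)\;\mathbb E\big[\,|T|^{(r-K)/2}\mid Y^\top Y=M\big].\tag{10}
$$

The conditional law is defined through (F4), which makes all these functions continuous on $M\succ0$.

**Step 1: log-concavity.** We have

$$
f_{K+1}(M)\propto e^{-\operatorname{tr}M/2}\int\mathbf 1\{V^\top V\prec M\}\exp\Big(-\frac12\sum_k\sum_{j>K}(\sigma_{jk}^{-1}-1)V_{jk}^2\Big)dV .
$$

The set $\{(V,M):V^\top V\prec M\}$ is convex, because $w^\top Mw-|Vw|^2$ is concave in $(V,M)$ for each $w$. By (F1), $f_{K+1}$ is log-concave. Its mean is $M_0$. Denote its entropy by $h_+$.

**Step 2: entropy.** We show that

$$
h_0-1.01\,d\le h_+\le h_0+\tfrac K2\log2 .\tag{11}
$$

Realize $f_{K+1}$ as the law of the Gram matrix of independent vectors $y_k\sim N(0,\Sigma_k)$, where $\Sigma_k=\operatorname{diag}(\sigma_{0k},\dots,\sigma_{nk})\preceq I$. Its entries have variance $v_{kl}$ off the diagonal and $2v_{kk}$ on it. Subadditivity and the Gaussian maximum-entropy property give the upper bound.

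For the lower bound, put $\zeta_k=(y_l^\top y_k)_{l<k}$ and $\kappa=-\mathbb E\log\chi_1^2=1.270\ldots$. The chain rule, together with the fact that conditioning reduces entropy, gives

$$
h_+\ge\sum_k\Big[h(\zeta_k\mid y_{<k})+h(|y_k|^2\mid\zeta_k,y_{<k})\Big].
$$

Given $y_{<k}$, the vector $\zeta_k$ is Gaussian, and its covariance is the Gram matrix of $u_l=\Sigma_k^{1/2}y_l$, $l<k$. The determinant of this matrix is $\prod_{l<k}\operatorname{dist}(u_l,\operatorname{span}u_{<l})^2$.

Given $u_{<l}$, the $l$-th factor is a weighted sum of $\chi_1^2$ variables. Its weights sum to at least $v_{kl}-(l-1)$, since $u_l$ has covariance $\Sigma_k\Sigma_l\preceq I$. By concavity of the logarithm, its expected logarithm is at least $\log(v_{kl}-l+1)-\kappa$. Thus

$$
h(\zeta_k\mid y_{<k})\ge\frac12\sum_{l<k}\big[\log\big(2\pi e(v_{kl}-l+1)\big)-\kappa\big].
$$

Given also $\zeta_k$, the vector $y_k$ is Gaussian, with covariance $\Sigma_k$ minus a positive semidefinite matrix of rank $k-1$. By interlacing, the nonzero eigenvalues $\theta_i$ of this covariance satisfy $\sum_i\theta_i^2\ge v_{kk}-(k-1)$. Up to an additive constant, $|y_k|^2=\sum_i\theta_i(\xi_i+c_i)^2$, with constants $c_i$ and independent standard normals $\xi_i$.

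For any $c$, we have $h(|\xi+c|)\ge h(\xi)-\log2$, and $|\xi+c|$ is stochastically larger than $|\xi|$. Hence

$$
h\big((\xi+c)^2\big)=h(|\xi+c|)+\mathbb E\log(2|\xi+c|)\ge\tfrac12[\log(2\pi e)-\kappa].
$$

By (F3),

$$
h(|y_k|^2\mid\zeta_k,y_{<k})\ge\tfrac12\big[\log\big(2\pi e(v_{kk}-k+1)\big)-\kappa\big].
$$

Sum these bounds, use $v_{kl}\ge K+1$, and put $i=K+1-l$. Since $i\log\frac{K+1}{i}\le\frac{K+1}e$,

$$
h_0-h_+\le\frac\kappa2d+\frac12\sum_{i=1}^Ki\log\frac{K+1}{i+1}\le\Big(\frac\kappa2+\frac1e\Big)d\le1.01\,d .
$$

**Step 3: lower bound.** The definition of $\Gamma_K$ gives

$$
\frac{\omega_{K+1}}{\omega_K}=\frac{2^{K/2}\,\Gamma(\frac{K+1}2)}{\sqrt\pi},\qquad
\frac{\omega_K\,\omega_{K+2}}{\omega_{K+1}^2}=\frac{\sqrt\pi\,\Gamma(\frac K2+1)}{\Gamma(\frac{K+1}2)}\le\sqrt{\frac{\pi(K+1)}2}.
$$

By (10) and Cauchy–Schwarz, $f_{K+1}^2\le\sqrt{\pi(K+1)/2}\,f_Kf_{K+2}$. Moreover, $f_{K+2}\le\sup f_{K+1}$, since $f_{K+2}$ is the convolution of $f_{K+1}$ with a probability measure. Using (F2) and (11),

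$$
\begin{aligned}
\log f_K(M_0)&\ge-2h_+-(d-h_+)-\tfrac12\log\tfrac{\pi(K+1)}2\\
&\ge-h_0-d-\tfrac K2\log2-\tfrac12\log\tfrac{\pi(K+1)}2\ \ge\ -h_0-2d .
\end{aligned}
$$

**Step 4: upper bound.** Condition on $Y^\top Y=M_0$ and on all columns of $Y$ except $Y_k$. Let $\mathcal L\subset\mathbb R^n$ be the orthogonal complement of those columns, and let $Q=\operatorname{diag}(\sigma_{1k}^{-1},\dots,\sigma_{nk}^{-1})$. Then $Y_k$ lies on the sphere of squared radius $m_k$ in $\mathcal L$, with density proportional to $e^{-y^\top Qy/2}$.

Choose a unit vector $w\in\mathbb R^K\times\{0\}$ orthogonal to the other $K-1$ columns. Then $w\in\mathcal L$ and $Qw=w$. The compression of $Q$ to $\mathcal L$ therefore has eigenvector $w$ with eigenvalue $1$, and its other eigenvalues are $1/\theta_i\ge1$. Cauchy interlacing gives

$$
1+\sum_i\theta_i\le\operatorname{tr}Q^{-1}=m_k-1 .
$$

So Lemma 3 applies with $\xi=w^\top Y_k$ and $x=m_k$.

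The columns of $G$ satisfy $|\xi|\le\operatorname{dist}(G_k,\operatorname{span}G_{<k})$, and $|T|$ is the product of these squared distances. Hence

$$
\mathbb E[\log|T|\mid Y^\top Y=M_0]\ge K\big(\log2-\tfrac83\big).
$$

Apply Jensen's inequality in (10) with $r=K+1$, followed by (F2) and (11):

$$
\log f_K(M_0)\le-h_0+2.01\,d+\tfrac43K+\log\frac{\Gamma(\frac{K+1}2)}{\sqrt\pi}.
$$

The last two terms sum to at most $0.99\,d$. Indeed, the sum is below $0.77$ for $K=1$ and below $1.98$ for $K=2$. Passing from $K$ to $K+2$ adds $\frac83+\log\frac{K+1}2\le0.99(2K+3)$. ∎

### Proof of Proposition 2

For the chosen $\mu$, we have $\lambda I=\operatorname{diag}(m_k)$. Insert Lemma 2 into Lemma 1. ∎

### Proof of Theorem 1

Write $\mu=\hat\mu$. We bound the right-hand side of (6).

**Lower bound.** By (9), $\log f_\mu(\lambda I)$ is $\frac12K(n-K-1)\log\lambda$ plus a convex function of $\lambda$. Also, $\mathbb Eu=1$ and $\mathbb E\log u=\psi(\alpha)-\log\alpha\ge-1/\alpha$. Applying Jensen's inequality twice, then (3) and Lemma 2,

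$$
\log\mathbb Ef_\mu(u\bar\lambda I)\ge\log f_\mu(\bar\lambda I)-\frac{K(n-K-1)}{2\alpha}\ge-h_0(\mu)-2d-2K .
$$

So (6) is at least $-K(K+3)\ge-2(K+1)^2$.

**Upper bound.** Fix $\lambda=u\bar\lambda$, and let $\mu'$ solve $m_k(\mu')=\lambda$ for all $k$. Put $\tau_k=\mu_k'/\mu_k$ and $\rho_{jk}=\sigma_{jk}(\mu')/\sigma_{jk}(\mu)$. Then

$$
\lambda(\mu'_k-\mu_k)=\sum_{j=0}^n(1-\rho_{jk}),\qquad\rho_{jk}=1/\tau_k\quad(j\le K).
$$

Equate the expressions in Lemma 1 at $\mu$ and $\mu'$, and apply Lemma 2 at $\mu'$:

$$
\log f_\mu(\lambda I)\le3d-h_0(\mu')+\frac12\sum_k\Big[\log\tau_k+\sum_{j=0}^n(1-\rho_{jk}+\log\rho_{jk})\Big].
$$

Every term of the inner sum is nonpositive.

If $u\ge1$, then $\tau_k\le1$ and $h_0(\mu')\ge h_0(\mu)$. Hence $\log f_\mu(\lambda I)+h_0(\mu)\le3d$.

If $u<1$, then $\tau_k>1$ and $\rho_{jk}\ge1/\tau_k$, so

$$
h_0(\mu')\ge h_0(\mu)-\frac{K+1}2\sum_k\log\tau_k .
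$$

The terms with $j\le K$ in the inner sum total at most $(K+1)(1-\log\tau_k)$. Therefore

$$
\log f_\mu(\lambda I)+h_0(\mu)\le4d+\frac12\sum_k\log\tau_k .\tag{12}
$$

It remains to bound $\tau_k$ for $u<1$. The terms with $j\le K$ in $m_k$ give

$$
(K+1)\Big(\frac1{\mu_k}-\frac1{\mu'_k}\Big)\le\bar\lambda-\lambda .
$$

By Cauchy–Schwarz, $\partial(1/m_k)/\partial\mu_k=v_{kk}/m_k^2\ge1/(n+1)$, so

$$
\mu'_k-\mu_k\le(n+1)\Big(\frac1\lambda-\frac1{\bar\lambda}\Big).
$$

Multiplying the two inequalities and using $n+1\le4\alpha$ gives

$$
\tau_k\le2+\frac{4\alpha}{K+1}\cdot\frac{(1-u)^2}u .
$$

Let $\phi=u-1-\log u$ for $u<1$, and $\phi=0$ otherwise. On $[0,1)$, the ratio

$$
\frac{e^u-eu}{(1-u)^2}=e\int_0^1(1-t)e^{-t(1-u)}dt
$$

is increasing and equals $1$ at $u=0$. Hence $(1-u)^2/u\le e(e^\phi-1)$.

Put $c=4\alpha/(3(K+1))$. Then $c\ge1$, because $4\alpha\ge n+1\ge3(K+1)$. Bernoulli's inequality gives

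$$
\tau_k\le2+3e\,c\,(e^\phi-1)\le2+3e(e^{c\phi}-1)\le3e\cdot e^{c\phi}.
$$

Combining this with (12) and the case $u\ge1$, we obtain for all $u>0$

$$
\log f_\mu(u\bar\lambda I)+h_0(\mu)\le4d+\tfrac K2\log(3e)+\tfrac23\alpha\phi .
$$

The Chernoff bound for the gamma distribution is $\mathbb P(\phi>t)\le e^{-\alpha t}$, so $\mathbb Ee^{2\alpha\phi/3}\le3$. Thus (6) is at most

$$
2K(K+1)+\tfrac K2\log(3e)+\log3\le2(K+1)^2 .\qquad∎
$$

### Proof of Corollary 2

First take prior (2) with $\nu=K$ and $a=b=1$. Theorem 1 applies for large $N$, so it suffices to expand (4). Constants in this part depend only on $D$ and $c$. Write $\mu=\hat\mu$, and note that

$$
\alpha=\tfrac12N(D-K)+O(1),\qquad\beta(0)=\tfrac12N(D-K)\bar\ell+1 .
$$

Equation (3) reads

$$
\frac{\theta_k}{\mu_k}+\frac{N+K}{N\ell_k+\mu_k}=\bar\lambda,\qquad\theta_k:=\mu_k\sum_{j=0}^D\sigma_{jk}\in[K+1,D+1].
$$

We have $\bar\lambda\ge\alpha/\beta(0)\ge1/\ell_k-O(1/N)$ and $\mu_k<2\beta(0)=O(N)$. Hence $\theta_k/\mu_k\ge c'\mu_k/N-O(1/N)$ for some $c'>0$, which forces $\mu_k=O(\sqrt N)$.

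Substituting back gives $\theta_k/\mu_k=1/\bar\ell-1/\ell_k+O(N^{-1/2})$. Together with $N^{-1/2}=O(1/\mu_k)$, this shows that

$$
\mu_k\asymp1/g_k,\qquad v_{kl}\asymp1/(\mu_k\mu_l).
$$

We now collect the terms of (4), each up to $O(1)$.

- The rows $j\le K$ of $\Phi$, together with $-h_0$, give $-\frac12\sum_k\log g_k$.
- The rows $K<j\le D$ give $-\frac12K(D-K)\log N-\frac12\sum_k\sum_{j=K+1}^D\log\big(\ell_k-\ell_j+1/(Ng_k)\big)$.
- The remaining rows, together with $-\alpha\log\beta$, give $-\frac{N+K}2\sum_k\log(N\ell_k+\mu_k)-\alpha\log\beta(\mu)$. By Taylor expansion, this differs from its value at $\mu=0$ by $\frac12\sum_k\mu_k(1/\bar\ell-1/\ell_k)+O(1)=O(1)$.

By Stirling's formula, that value at $\mu=0$ plus the first term of (4) equals $\hat L_K-\frac12(d+1)\log N+O(1)$. Since $d+1+K(D-K)=\delta_K$, we obtain (7) for this prior.

For another prior, put $\Sigma=WW^\top+\lambda^{-1}I$. Wherever the log-likelihood is at least $\hat L_K-N$, the quantity $\log|\Sigma|+c^{-1}\operatorname{tr}\Sigma^{-1}$ is bounded above by a constant. The eigenvalues of $\Sigma$ then lie in a fixed compact subset of $(0,\infty)$. Since $K<D$, one of them is $1/\lambda$, so $(W,\lambda)$ lies in a fixed compact set $\mathcal C$.

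On $\mathcal C$, the two prior densities agree up to constant factors. Outside $\mathcal C$, either marginal likelihood receives at most $e^{\hat L_K-N}$. This is negligible, because (7) for the conjugate prior gives $p(X\mid K)\ge e^{\hat L_K-O(\log N)}$. The two marginal log-likelihoods therefore differ by $O(1)$, uniformly in $X$. ∎
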